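\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Corollary}[theorem]{Corollary}
\newtheorem{Definition}[theorem]{Definition}

\def\reals{{\mathbb R}}
\def\T{^{\top}}
\def\0{{\mathbf 0}}
\def\1{{\mathbf 1}}
\def\eps{\varepsilon}
\renewcommand{\arraystretch}{1.3}

\title{Rank-1 Bimatrix Games with More Than $2^n$ Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bimatrix game has rank one if its two payoff matrices add up to a
matrix of rank one. Such games can be solved in polynomial time, and
yet a nondegenerate $n\times n$ game of rank one can have $2^n-1$ Nash
equilibria. Von Stengel (2012) asked whether it can have more than
$2^n$. We answer this question, and with it a corresponding question
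about linear programs:
(1)~The maximal number of equilibria of a nondegenerate $n\times n$
rank-1 game is $\gamma^{n+o(n)}$ for a constant $\gamma$.
(2)~This constant is larger than~$2$; our construction gives
$\gamma>2.0004$.
(3)~The maximal number of vertices of a planar projection of an
$n$-dimensional polytope with at most $2n$ facets is
$\gamma^{n+o(n)}$, with the same $\gamma$. Hence, the classical
parameterized linear programs of Murty and Goldfarb are exponentially
far from the worst case.
(4)~There are polygons with arbitrarily large numbers $K$ of vertices
that are projections of polytopes with fewer than $1.9995\log_2K$
facets.
\end{abstract}

\section{Introduction}
\label{s-intro}

A game may have many Nash equilibria. Their number limits what the
equilibrium concept can predict, and it is the size of the output of
any algorithm that lists them. For a nondegenerate two-player game with
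$n$ strategies per player this number is finite, and it is natural to
ask how large it can be. \citet{QS1997} conjectured that the maximum is
$2^n-1$, and later proved this for games where both players have the
same payoffs \citep{QS2002}. For general games the conjecture was
refuted by \citet{vS1999}, whose games have $(1+\sqrt2)^{n+o(n)}$
equilibria. The Upper Bound Theorem for polytopes \citep{McMullen}
allows at most $(3\sqrt3/2)^{n+o(n)}$ \citep{Keiding}. For recent work
on non-square games see \citet{ITvS}.

We study this question for the games that are closest to zero-sum.
Following \citet{KT2010}, the \emph{rank} of a game $(A,B)$ is that of
the matrix $A+B$. A nondegenerate game of rank~0 has a single
equilibrium. For rank~1, \citet{AGMSvS} showed that one equilibrium can
be computed in polynomial time, and that all equilibria lie on the
solution path of a linear program (LP) with one parameter; a related
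parameterization is due to \citet{T2009}. Nevertheless, there are
nondegenerate $n\times n$ games of rank~1 with $2^n-1$ equilibria
(\citealp{vS2012}; \citealp[Section~8]{AGMSvS}). The note by
\citet{vS2012} ends with the open question whether such a game can have
more than $2^n$ equilibria.

The number $2^n$ is equally familiar in linear programming. The optimal
solutions of an LP with a parameterized objective function trace the
boundary of a \emph{shadow}, that is, a projection of the feasible
polytope to the plane. The examples of \citet{Murty1980} and
\citet{Goldfarb}, which are relatives of the cube of \citet{KleeMinty},
have $n$ variables, $2n$ inequalities, and paths of length about $2^n$;
see also \citet{GHOT}. \citet{AZ1999} developed a general theory of
such ``deformed products''. In these constructions, two further
inequalities at best double the size of the shadow. The same rate
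appears in the representation of the regular $K$-gon as a shadow of a
polytope with $2\log_2K+O(1)$ facets \citep{BN2001,FRT2012}. To our
knowledge, no family of shadows with a higher exponential rate was
known.

We show that this rate can be exceeded, both for games and for shadows.
Our main result, Theorem~\ref{t-main}, gives nondegenerate $n\times n$
games of rank~1 with more than $2.0004^n$ equilibria for all
sufficiently large~$n$. We also prove that the two counting problems
are the same up to a linear factor. In particular, every large shadow
can be converted to a rank-1 game with many equilibria.
\citet[Section~8]{AGMSvS} had asked for such a systematic conversion in
the case of Murty's example. The common growth constant of the two
problems lies between $2.0004$ and $3\sqrt3/2$. We do not determine
its value.

Section~\ref{s-prelims} describes a rank-1 game as a pair of linear
spaces that are almost orthogonal. Section~\ref{s-product} shows that
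equilibrium numbers of rank-1 games can be multiplied without raising
the rank. It therefore suffices to find a single game that beats the
known rate. The construction that provides this game is given in
Section~\ref{s-construct}, and it is evaluated in
Section~\ref{s-count}. Section~\ref{s-shadow} treats shadows and
parameterized LPs, and Section~\ref{s-conclusions} lists open
questions.

\section{Bimatrix games and complementary sets}
\label{s-prelims}

This section replaces payoff matrices by an equivalent description that
is more convenient for constructions.

Vectors are columns, $\1$ is a vector of ones, and $\|\cdot\|$ is the
maximum norm. Inequalities between vectors or matrices are meant entry
by entry. In an $m\times n$ game $(A,B)$, the row player has payoff
matrix $A$ and the column player has payoff matrix~$B$. The game is
\emph{nondegenerate} if the number of pure best responses to a mixed
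strategy never exceeds the size of its support. In an equilibrium of
such a game the two supports have equal size, and each of them is
exactly the set of pure best responses to the opponent's strategy.

Let $R(m,n)$ be the maximal number of Nash equilibria of a
nondegenerate $m\times n$ game of rank at most one. Exchanging the
players shows that $R(m,n)=R(n,m)$. If such a game has more than one
equilibrium, then its rank is exactly one.

\begin{Definition}
\label{d-system}
Let $m,n\ge1$ and let $I$ be a set of $m+n$ indices. An
\emph{$m\times n$ system} is a pair of linear subspaces $P,Q$ of\/
$\reals^I$, of dimensions $m+1$ and $n+1$, so that the bilinear form
$(p,q)\mapsto p\T q$ on $P\times Q$ has rank at most three. A set
$S\subseteq I$ of size $n$ is \emph{complementary} if
\begin{itemize}
\item[\rm(a)] the vectors in $P$ that vanish outside $S$ are the
multiples of one vector $p^S$, which is positive on~$S$, and
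\item[\rm(b)] the vectors in $Q$ that vanish on $S$ are the multiples
of one vector $q^S$, which is positive outside~$S$.
\end{itemize}
\end{Definition}

To \emph{rescale} a system means to multiply each coordinate of $P$ by
a positive number and to divide the same coordinate of $Q$ by that
number. This changes neither the bilinear form nor the complementary
sets.

\begin{Lemma}
\label{l-system}
The maximal number of complementary sets of an $m\times n$ system is
$R(m,n)+1$. Moreover, $R(m,n)$ is attained by a nondegenerate game with
$A+B=ab\T$ where the components of $a$ are pairwise distinct.
\end{Lemma}

\begin{proof}
Consider a nondegenerate game $(A,B)$ of rank at most one. Let $I$ be
the disjoint union of its rows and columns, and let
\begin{equation}
\label{PQ}
\begin{array}{rcl}
P&=&\{\,(x,\ \1v-B\T x)\mid x\in\reals^m,\ v\in\reals\,\},\\
Q&=&\{\,(\1u-Ay,\ y)\mid y\in\reals^n,\ u\in\reals\,\}.
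\end{array}
\end{equation}
Then
\begin{equation}
\label{form}
p\T q=u\,\1\T x+v\,\1\T y-x\T(A+B)y\,,
\end{equation}
which has rank at most three. The set of all columns is complementary.
It corresponds to $x=\0$ and $y=\0$, known as the \emph{artificial
equilibrium}.

Let $(x,y)$ be a Nash equilibrium with supports $F$ and $G$ and payoffs
$u$ and $v$. Let $S$ consist of the rows in $F$ and the columns not in
$G$, so $|S|=n$. The vectors defined by $(x,v)$ and $(y,u)$ in
(\ref{PQ}) have the signs required in Definition~\ref{d-system}.
Suppose that the vectors in $P$ that vanish outside $S$ form a space of
dimension at least two. Then it contains a nonzero vector given by some
$(x',v')$ with $\1\T x'=0$, where $x'\ne\0$ because $G\ne\emptyset$.
Move from $x$ in the direction $x'$ until a probability in $F$ becomes
zero or a further column becomes a best response. All columns in $G$
are still best responses, which contradicts nondegeneracy. The same
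argument applies to~$Q$, so $S$ is complementary. Hence, a game with
$k$ equilibria gives at least $k+1$ complementary sets.

Conversely, consider a system with $k+1$ complementary sets, one of
which is $S_0$. Call the elements of $S_0$ columns and the other
indices rows, and rescale so that $p^{S_0}=(\0,\1)$ and
$q^{S_0}=(\1,\0)$. The restriction of $P$ to the rows has a
one-dimensional kernel and is therefore onto $\reals^m$. The same holds
for $Q$ and the columns. Thus $P$ and $Q$ are of the form (\ref{PQ})
for some matrices $A$ and~$B$. These spaces do not change if a constant
is added to a column of $A$ or to a row of~$B$, so we can assume that
the first row and the first column of $M=A+B$ are zero. The form
(\ref{form}) has the matrix
\[
\begin{bmatrix}-M&\1\\ \1\T&0\end{bmatrix},
\]
whose rank is then two plus the rank of $M$. Hence, $M=ab\T$ for some
$a$ and~$b$. Each complementary set $S\ne S_0$ contains a row and omits
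a column. The parts $x$ of $p^S$ and $y$ of $q^S$ are therefore
nonzero, and when scaled to probability vectors they are mutual best
responses. Their supports determine $S$, so this gives $k$ distinct
equilibria.

Each of $p^S$ and $q^S$ is the solution of homogeneous linear equations
of full row rank, and its remaining components are positive.
Consequently, $S$ stays complementary under small changes of $A$
and~$B$. We first change $a$ slightly to make its components distinct,
and then change $A$ slightly, always keeping $B=ab\T-A$. In a
degenerate game, some $r\times(r+1)$ submatrix of $B$ or $A\T$ becomes
singular when a row of ones is appended. The corresponding determinants
are finitely many nonzero polynomials in the entries of~$A$. Hence,
almost every small change of $A$ gives a nondegenerate game with at
least $k$ equilibria.
\end{proof}

Our starting point is the following known result, which we need only
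for $n=3$ and $n=7$.

\begin{theorem}[\citealp{vS2012}, Theorem~1]
\label{t-known}
$R(n,n)\ge2^n-1$ for all $n\ge1$.
\end{theorem}

\section{Products of rank-1 games}
\label{s-product}

If two rank-1 games are played side by side, then their ranks add up.
In this section we show that a weak coupling of the two games cancels
one of the two rank-1 terms. This is an analogue for games of the
deformed products of \citet{AZ1999}.

Call a nondegenerate game with $A+B=ab\T$ \emph{normalized} if $A>0$
and $B<0$. This can always be achieved by adding a large constant to
all entries of $A$ and subtracting it from those of~$B$. The mixed
strategies of the two players are then represented, up to positive
factors, by the unbounded polyhedron $\{x\ge\0\mid -B\T x\ge\1\}$, as
in \citet{LH}, and by the polytope $\{y\ge\0\mid Ay\le\1\}$. The next
lemma allows the right-hand sides $\1$ to vary.

\begin{Lemma}
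\label{l-rhs}
For every normalized $m\times n$ game there is some $\delta>0$ so that
the following holds for the supports $F,G$ of any of its equilibria.
\begin{itemize}
\item[\rm(a)] For each $c\in\reals^n$ there is a unique $x$ so that $x$
vanishes outside $F$ and $-B\T x-c$ vanishes on~$G$. If\/
$\|c-\1\|\le\delta$, then all other components of these two vectors are
positive.
\item[\rm(b)] For each $t\in\reals^m$ there is a unique $y$ so that $y$
vanishes outside $G$ and $t-Ay$ vanishes on~$F$. If\/
$\|t/\theta-\1\|\le\delta$ for some $\theta>0$, then all other
components of these two vectors are positive.
\end{itemize}
\end{Lemma}

\begin{proof}
The equilibrium has payoffs $u>0$ and $v<0$. Let $S$ be its
complementary set in (\ref{PQ}). If the square submatrix of $B$ with
rows $F$ and columns $G$ were singular, then $P$ would contain a
nonzero vector that vanishes outside $S$ and has $v=0$. This is
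impossible because it is not a multiple of~$p^S$. So $x$ in (a) is
unique and linear in~$c$. For $c=\1$ it is the equilibrium strategy
divided by~$-v$, and the stated components are positive. They remain
positive for $c$ near~$\1$. Part (b) is proved in the same way, and
there are only finitely many equilibria.
\end{proof}

We will vary the right-hand sides in the directions $a$ and $b$. For
scalars $h,\alpha,\beta$ and $t\in\reals^m$, the equation $A+B=ab\T$
gives
\begin{multline}
\label{identity}
x\T(t+a\beta-Ay)+(-B\T x-\1h+b\alpha)\T y\\
=x\T t-h\,\1\T y-(a\T x-\alpha)(b\T y-\beta)+\alpha\beta\,.
\end{multline}
The last term $\alpha\beta$ is available to cancel the rank-1 term of
another game.

\begin{theorem}
\label{t-product}
$R(m+m',n+n')\ge R(m,n)\,R(m',n')$.
\end{theorem}

\begin{proof}
Let $(A,B)$ and $(A',B')$ be normalized games that attain the two
maxima, with $A+B=ab\T$ and $A'+B'=a'(b')\T$. For $\eps>0$ let
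$\alpha=\eps\,(a')\T x'$ and $\beta=\eps\,(b')\T y'$. Let $P$ and $Q$
consist of the vectors
\[
\begin{array}{rcl}
p&=&\bigl(\,x,\ \ -B\T x-\1h+b\alpha,\ \ \eps^2x',\ \
\eps^2(-(B')\T x'-\1h)\,\bigr),\\
q&=&\bigl(\,\1u+a\beta-Ay,\ \ y,\ \ \1u-A'y',\ \ y'\,\bigr)
\end{array}
\]
for all $(h,x,x')$ and all $(u,y,y')$. These spaces have dimensions
$m+m'+1$ and $n+n'+1$. By (\ref{identity}), apart from terms with a
factor $h$ or~$u$, the product $p\T q$ equals
\[
-(a\T x-\alpha)(b\T y-\beta)+\alpha\beta
-\eps^2\,((a')\T x')((b')\T y')
=-(a\T x-\alpha)(b\T y-\beta)\,.
\]
So the rank of this form is at most three.

Fix an equilibrium of each game and impose the corresponding zeros on
$p$ and~$q$. By Lemma~\ref{l-rhs}, $h$ determines first $x'$ and then
$x$, and $u$ determines first $y'$ and then~$y$. For $h=u=1$ and small
$\eps$, the remaining components are positive. Every pair of equilibria
thus defines a complementary set. One more is the set of all columns of
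both games, with $x,x',y,y'$ zero, $h=-1$, and $u=1$. The claim follows
from Lemma~\ref{l-system}.
\end{proof}

\section{Reusing the artificial equilibrium}
\label{s-construct}

This section contains the main construction, which leads to
Theorem~\ref{t-recursion}. We first explain why it gains anything.

The $L\times L$ game of Theorem~\ref{t-known} has $2^L$ complementary
sets. In a product of $N$ copies of this game, the artificial
equilibrium of each copy is essentially wasted. For $N=2^L$ this loses
only the factor $(1-2^{-L})^N$, which is about $1/\mathrm e$. However,
at the artificial equilibrium $y=\0$ the slack vector $t-Ay$ is simply
the right-hand side~$t$. If $t$ is made to depend on new variables,
then its $L$ components can serve as the coordinates of a second,
smaller game, which we call the \emph{guest}. We arrange that in each
of the equilibria that we count, exactly one of the $N$ copies is in
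this state and acts as \emph{host}. The $N$ choices for the host make
up for the equilibria that it no longer has. The guest contributes a
further factor of order $2^{L/2}$, and it needs no strategies of its
own. The balance between $N$ and $2^L$ is the one used in the
``tribes'' function of \citet{BL1985}.

The difficulty is to keep the rank equal to one. The host can no longer
take part in the cancellation of Theorem~\ref{t-product}. Each copy is
therefore given two extra indices, called its \emph{switch}. Normally
the switch doubles the number of equilibria, so it does not lower the
rate. At the host, it carries the cancellation past the copy.

We now fix the data. Let
\[
m=m'+n'+1,\qquad k=R(m,n),\qquad k'=R(m',n')\ge2\,.
\]
By Lemma~\ref{l-system}, there is a nondegenerate $m\times n$ game with
$k$ equilibria and $A+B=ab\T$ where, after reordering the rows, $a_1$
is the unique smallest component of~$a$. Take $\theta$ strictly between
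the two smallest components, and replace $a$ by $a-\1\theta$ and $A$ by
$A-\1\theta b\T$. This does not affect best responses. After scaling
$a$ and $b$ reciprocally and normalizing the game, we have
\begin{equation}
\label{host}
A>0,\qquad B<0,\qquad A+B=ab\T,\qquad a_1=-1,\qquad a_2,\ldots,a_m>0\,.
\end{equation}
Let $J=\{2,\ldots,m\}$. Define linear maps
$D,\Lambda:\reals^J\to\reals^m$ by
\begin{equation}
\label{Lambda}
(D\tau)_1=0,\qquad (D\tau)_r=(1+a_r)\,\tau_r\quad(r\in J),\qquad
\Lambda\tau=D\tau-a\,\tau_2\,.
\end{equation}
Then $D\1=\1+a$, and so
\begin{equation}
\label{Lprop}
\Lambda\1=\1,\qquad\hbox{and}\qquad
\Lambda\T x=D\T x\quad\hbox{if } a\T x=0\,.
\end{equation}
The guest is a system with index set $J$, in the following form. We
write $(P')^\perp$ for the orthogonal complement of $P'$ in~$\reals^J$.

\begin{Lemma}
\label{l-guest}
There are an $m'\times n'$ system $(P',Q')$ with index set $J$, a
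subspace $Z$ of dimension $n'-2$, and vectors $e,\ell,g\in\reals^J$ so
that
\begin{equation}
\label{guest}
Q'=\reals e\oplus\reals\ell\oplus\reals\1\oplus Z\,,\qquad
(P')^\perp=\reals g\oplus Z\,,
\end{equation}
and there is a family $\mathcal S'$ of $k'$ complementary sets so that
$q^{S'}\in e+\reals\ell+\reals\1+Z$ for all $S'\in\mathcal S'$.
\end{Lemma}

\begin{proof}
Take a system with $k'+1\ge3$ complementary sets. For two such sets
$S$ and $S'$, the number $(p^S)\T q^{S'}$ is zero if $S=S'$ and
positive otherwise. A $3\times3$ matrix with zero diagonal and positive
entries elsewhere has a positive determinant, so the bilinear form has
rank exactly three. Hence, $Z=Q'\cap(P')^\perp$ has dimension $n'-2$.
The space $(P')^\perp$ has dimension $n'-1$, which gives~$g$.

Let $S_0\ne S_1$ be complementary sets, and let $\mathcal S'$ consist
of all complementary sets except~$S_0$. The restriction of $Q'$ to
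$S_0$ is onto, so some $q\in Q'$ is positive on~$S_0$. By adding a
large multiple of $q^{S_0}$ we can assume $q>\0$. Define
\[
\phi(\tau)=(p^{S_0}-\eta\,p^{S_1})\T\tau\qquad(\tau\in Q'),
\]
where $\eta>0$ is so small that $\phi(q)>0$ and $\phi(q^{S'})>0$ for
all $S'\in\mathcal S'$. Because $\phi(q^{S_0})<0$, adding a positive
multiple of $q^{S_0}$ to $q$ gives a positive vector in the kernel
of~$\phi$. Rescale the system so that this vector is~$\1$. It is not in
$Z$ because $(p^{S_0})\T\1>0$. The kernel of $\phi$ contains $Z$ and
has dimension $n'$, so it equals $\reals\ell\oplus\reals\1\oplus Z$ for
some~$\ell$. Finally, choose $e\in Q'$ with $\phi(e)=1$, and multiply
each $q^{S'}$ by a positive number so that $\phi(q^{S'})=1$.
\end{proof}

Let $N\ge1$. We construct an $\bar m\times\bar n$ system with
\begin{equation}
\label{size}
\bar m=N(m+1)-n',\qquad \bar n=N(n+1)+n'\,.
\end{equation}
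Its index set consists of $N$ \emph{stages}. Stage $i$ has two switch
indices $i^+$ and $i^-$ and a copy of the $m$ rows and $n$ columns of
$(A,B)$. The construction depends on three positive constants, which
will be chosen in this order: a large $T$, a small $\eps$, and a
large~$\Theta$.

The vectors $q$ depend linearly on the $\bar n+1$ free variables
\begin{equation}
\label{qvars}
u,\lambda,\kappa\in\reals,\qquad \xi\in Z,\qquad
w_i\in\reals,\quad y^i\in\reals^n\quad(1\le i\le N).
\end{equation}
With $w_{N+1}=0$, we use the abbreviations
\begin{equation}
\label{qdefs}
\begin{array}{rcl}
\tau^i&=&u\,e+(\lambda-iTu)\,\ell+(\kappa-2iT\lambda+i^2T^2u)\,\1
+\xi+\eps w_1\,g\,,\\
t^i&=&\Lambda\tau^i/T\,,\\
\beta_i&=&w_i+\eps w_{i+1}\,,\\
\rho_i&=&u+\eps\,(b\T y^i-\beta_i)\,.
\end{array}
\end{equation}
The vectors $p$ depend linearly on the variables
\begin{equation}
\label{pvars}
h\in\reals,\qquad \zeta_i\in\reals,\quad x^i\in\reals^m\quad(1\le i\le N).
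\end{equation}
With $\zeta_{N+1}=0$, we use the abbreviations
\begin{equation}
\label{pdefs}
\alpha_i=\eps\zeta_{i+1}\,,\qquad
z_i=\zeta_i+\eps^2\alpha_i\,,\qquad
\sigma_i=h+\eps\,(a\T x^i-\alpha_i)\,,
\end{equation}
and $\pi=\frac1T\sum_{i=1}^N\eps^{4i+2}\Lambda\T x^i\in\reals^J$. The
variables (\ref{pvars}) are subject to the $n'$ linear equations
\begin{equation}
\label{constraints}
\pi\perp Z,\qquad \pi\T g=\eps^3\zeta_1\,,\qquad \pi\T\1=\Theta h\,.
\end{equation}
The components of $p$ and $q$ in stage $i$ are as follows:
\begin{equation}
\label{table}
\begin{array}{l|l|l}
\hbox{index}&p&q\\ \hline
i^+&\eps^{4i}\,(\sigma_i+z_i)/2&\rho_i-w_i\\
i^-&\eps^{4i}\,(\sigma_i-z_i)/2&\rho_i+w_i\\
\hbox{rows}&\eps^{4i+2}\,x^i&t^i+a\beta_i-Ay^i\\
\hbox{columns}&\eps^{4i+2}\,(-B\T x^i-\1h+b\alpha_i)&y^i
\end{array}
\end{equation}
Let $P$ and $Q$ be the spaces of all these vectors $p$ and $q$.

\begin{Lemma}
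\label{l-rank}
The form $p\T q$ on $P\times Q$ has rank at most three.
\end{Lemma}

\begin{proof}
Regard $p\T q$ as a bilinear form in the variables (\ref{pvars}) and
(\ref{qvars}). Write $\equiv$ for equality up to terms that have a
factor $h$, $u$, or~$\lambda$. It suffices to show $p\T q\equiv0$.

Divide the contribution of stage $i$ by $\eps^{4i}$. The switch gives
\[
\sigma_i\rho_i-z_iw_i\equiv
\eps^2(a\T x^i-\alpha_i)(b\T y^i-\beta_i)-z_iw_i\,.
\]
By (\ref{identity}), the rows and columns give, up to a term with
factor~$h$,
\[
\eps^2\bigl((x^i)\T t^i-(a\T x^i-\alpha_i)(b\T y^i-\beta_i)
+\alpha_i\beta_i\bigr).
\]
The two products of brackets cancel, and
\[
-z_iw_i+\eps^2\alpha_i\beta_i
=-\zeta_iw_i+\eps^3\alpha_iw_{i+1}
=-\zeta_iw_i+\eps^4\zeta_{i+1}w_{i+1}\,.
\]
Multiplied by $\eps^{4i}$ and summed over $i$, these terms telescope to
$-\eps^4\zeta_1w_1$. Apart from multiples of $u$ and $\lambda$, every
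$\tau^i$ equals $\kappa\1+\xi+\eps w_1g$. Hence, by
(\ref{constraints}),
\[
p\T q\equiv-\eps^4\zeta_1w_1+\pi\T(\kappa\1+\xi+\eps w_1g)
=\Theta h\kappa\equiv0\,.\qedhere
\]
\end{proof}

Next we describe the sets that will be complementary. Call a set $S$ of
indices \emph{admissible} if it is obtained as follows. One stage $j$
is chosen as the host, together with some $S'\in\mathcal S'$.
\begin{itemize}
\item In stage $j$, the set $S$ contains no switch index, the rows in
$\{1\}\cup S'$, and all columns.
\item In each stage $i\ne j$, the set $S$ contains exactly one switch
index, the rows in $F_i$, and the columns not in $G_i$, where $F_i,G_i$
are the supports of some equilibrium of $(A,B)$.
\end{itemize}
An admissible set has $(1+n'+n)+(N-1)(1+n)=\bar n$ elements. All the
choices can be read off from $S$, so the number of admissible sets is
\begin{equation}
\label{count}
N\,k'\,(2k)^{N-1}.
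\end{equation}

\begin{Lemma}
\label{l-q}
Let $T$ be sufficiently large, and then $\eps$ sufficiently small. For
every admissible set $S$, the values of $(\ref{qvars})$ for which $q$
vanishes on $S$ form a line. It contains a point with $u=1$, and there
$q$ is positive outside~$S$.
\end{Lemma}

\begin{proof}
For $u=1$, the condition that $q$ vanishes on $S$ consists of $\bar n$
linear equations in $\bar n$ unknowns. Their coefficients, and those of
all components of $q$, are polynomials in~$\eps$. It therefore suffices
to show that for $\eps=0$ these equations have a unique solution and
that it gives positive components outside~$S$.

So let $\eps=0$ and $u=1$. Then $\rho_i=1$, $\beta_i=w_i$, and
$\tau^i\in e+\reals\ell+\reals\1+Z\subseteq Q'$ for all~$i$. In the
host stage $j$, the equations for the columns state $y^j=\0$. By
(\ref{Lambda}), the row components of $q$ in this stage are then
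\[
D\tau^j/T+a\,(w_j-\tau^j_2/T)\,.
\]
The equation for row~1 states $w_j=\tau^j_2/T$. The equations for the
rows in $S'$ then state that $\tau^j$ vanishes on~$S'$. Because $S'$ is
complementary in the guest, this means
\[
\tau^j=q^{S'}=e+\lambda'\ell+\kappa'\1+\xi'\,,
\]
where $\lambda',\kappa',\xi'$ depend only on $S'$. By (\ref{guest}) and
(\ref{qdefs}), this holds for exactly one choice of
$\lambda,\kappa,\xi$, with $\lambda=\lambda'+jT$. The remaining row
components of $q$ in stage $j$ are those of $Dq^{S'}/T$ and are
positive. The two switch components $1\mp w_j$ are positive for
large~$T$.

Consider a stage $i\ne j$. The equation for its switch states $w_i=1$
or $w_i=-1$, and the other switch component is~$2$. Substituting
$\lambda=\lambda'+jT$ in (\ref{qdefs}) gives
\[
\tau^i=q^{S'}+(j-i)\,T\,(\ell+2\lambda'\1)+(j-i)^2T^2\,\1\,.
\]
Because $\Lambda\1=\1$, it follows that
\[
\frac{t^i+a\beta_i}{(j-i)^2\,T}\ \longrightarrow\ \1
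\qquad\hbox{as }T\to\infty\,.
\]
By Lemma~\ref{l-rhs}(b), the equations for the rows and columns of
stage $i$ determine $y^i$ uniquely, and for large $T$ the remaining
components are positive. There are finitely many admissible sets, so
the same $T$ and $\eps$ serve for all of them.
\end{proof}

\begin{Lemma}
\label{l-p}
Let $T>0$, let $\eps>0$ be sufficiently small, and then $\Theta$
sufficiently large. For every admissible set $S$, the values of
$(\ref{pvars})$ that fulfill $(\ref{constraints})$ and for which $p$
vanishes outside $S$ form a line. It contains a point with $h=1$, and
there $p$ is positive on~$S$.
\end{Lemma}

\begin{proof}
Let $j$ be the host. We first show that $h$ determines all variables
except $x^j$, without using (\ref{constraints}). We go through the
stages in the order $i=N,\ldots,1$, so that $\zeta_{i+1}$ and hence
$\alpha_i$ are already known.

If $i\ne j$, then the equations for the rows and columns determine
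$x^i$ by Lemma~\ref{l-rhs}(a) with $c=\1h-b\alpha_i$. This determines
$\sigma_i$. The equation for the switch states $z_i=\sigma_i$ or
$z_i=-\sigma_i$, and so $\zeta_i=\pm\sigma_i-\eps^2\alpha_i$. If $i=j$,
then the two equations for the switch state $z_j=0$ and $\sigma_j=0$.
The first gives $\zeta_j=-\eps^2\alpha_j$, and we postpone the second.

Let $h=1$. For small $\eps$ we have $|\zeta_i|\le2$ for all $i$, by
induction in the same order. Indeed, $|\zeta_{i+1}|\le2$ implies
$|\alpha_i|\le2\eps$. This settles the case $i=j$. For $i\ne j$ it
implies $\|c-\1\|\le\delta$, so that $x^i$ is bounded independently of
$\eps$ and $\sigma_i=1+O(\eps)$. The same estimates and
Lemma~\ref{l-rhs}(a) show that $p$ is positive on $S$ in all stages
$i\ne j$. None of these values depends on~$\Theta$.

It remains to find $x^j$, which has to vanish outside $\{1\}\cup S'$.
Its $n'+1$ unknown components are subject to the $n'+1$ equations
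$\sigma_j=0$ and (\ref{constraints}). Consider the homogeneous parts of
these equations other than the last one in (\ref{constraints}). By
(\ref{Lprop}), they state
\[
a\T x^j=0,\qquad D\T x^j\perp Z,\qquad D\T x^j\perp g\,.
\]
By (\ref{guest}), the last two conditions mean $D\T x^j\in P'$. This
vector has the components $(1+a_r)\,x^j_r$ for $r\in J$, so it vanishes
outside $S'$ and is a multiple of~$p^{S'}$. The solutions are therefore
the multiples of the vector $\hat x$ with
\[
\hat x_r=p^{S'}_r/(1+a_r)\quad(r\in J),\qquad
\hat x_1=\sum_{r\in J}a_r\hat x_r\,.
\]
By (\ref{host}), $\hat x$ is positive on $\{1\}\cup S'$. The
homogeneous part of the last equation in (\ref{constraints}) takes the
positive value $\eps^{4j+2}\,\1\T p^{S'}/T$ at~$\hat x$. Hence, the
$n'+1$ equations have a unique solution for each~$h$, which proves that
all solutions form a line. For $h=1$ the solution is
\[
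x^j=\Theta\,C\,\hat x+\check x\,,
\]
where $C>0$ and $\check x$ do not depend on $\Theta$. Because $B<0$, we
have $-B\T\hat x>\0$. So for large $\Theta$, the vector $x^j$ is
positive on $\{1\}\cup S'$ and $-B\T x^j-\1+b\alpha_j>\0$. That is, $p$
is positive on $S$ in stage $j$ as well.
\end{proof}

\begin{theorem}
\label{t-recursion}
Let $m=m'+n'+1$ and $R(m',n')\ge2$. Then for all $n,N\ge1$,
\[
R\bigl(N(m+1)-n',\ N(n+1)+n'\bigr)\ \ge\
N\cdot R(m',n')\cdot\bigl(2R(m,n)\bigr)^{N-1}-1\,.
\]
\end{theorem}

\begin{proof}
Choose $T$, $\eps$, and $\Theta$ so that Lemmas~\ref{l-q} and~\ref{l-p}
hold, and let $S$ be admissible. By these lemmas, only zero values of
the variables give $q=\0$ or $p=\0$. Hence, $Q$ has dimension
$\bar n+1$, and $P$ has dimension at least $1+N(m+1)-n'=\bar m+1$. The
$\bar m$ equations that make $p$ vanish outside $S$ reduce $P$ to a
line, so its dimension is exactly $\bar m+1$. By Lemma~\ref{l-rank},
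$(P,Q)$ is an $\bar m\times\bar n$ system, and all admissible sets are
complementary. Their number is (\ref{count}), and the claim follows
from Lemma~\ref{l-system}.
\end{proof}

\section{The growth rate of the number of equilibria}
\label{s-count}

We now apply Theorem~\ref{t-recursion} to $128$ copies of a $7\times7$
game with a $3\times3$ guest, and take products of the resulting game.

\begin{theorem}
\label{t-main}
The limit $\gamma=\lim_{n\to\infty}R(n,n)^{1/n}$ exists and fulfills
\[
2.0004<\gamma\le3\sqrt3/2\,.
\]
In particular, for all sufficiently large $n$ there is a nondegenerate
$n\times n$ game of rank one with more than $2.0004^n$ Nash equilibria.
Moreover, $R(2048,2048)>1.6\cdot2^{2048}$, and
$R(m,n)\le\gamma^{(m+n)/2}$ for all $m,n$.
\end{theorem}

\begin{proof}
By Theorem~\ref{t-product}, the sequence $\log R(n,n)$ is
superadditive. By Fekete's lemma, the limit $\gamma$ exists and is the
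supremum of the numbers $R(n,n)^{1/n}$. The upper bound on $\gamma$ is
the bound for all nondegenerate games quoted in the introduction
\citep{Keiding,vS1999}. Theorem~\ref{t-product} also gives
\begin{equation}
\label{square}
R(m,n)^2=R(m,n)\,R(n,m)\le R(m+n,m+n)\le\gamma^{m+n}.
\end{equation}

By Theorem~\ref{t-known}, $R(7,7)\ge127$ and $R(3,3)\ge7$.
Theorem~\ref{t-recursion} with $m=n=7$, $m'=n'=3$, and $N=128$ shows
that
\[
R(1021,1027)+1\ \ge\ 128\cdot7\cdot254^{127}
\ =\ \frac72\Bigl(1-\frac1{128}\Bigr)^{127}\,2^{1024}
\ >\ \frac7{2\mathrm e}\,2^{1024}.
\]
Because $7/(2\mathrm e)>1.287$, we obtain
$R(1021,1027)>1.28\cdot2^{1024}$. With (\ref{square}) this gives
$R(2048,2048)>1.6\cdot2^{2048}$ and
\[
\gamma>2\cdot1.28^{1/1024}>2\,\Bigl(1+\frac{0.24}{1024}\Bigr)>2.0004\,.
\qedhere
\]
\end{proof}

\section{Shadows and parameterized linear programs}
\label{s-shadow}

In this section we show that $\gamma$ also has a meaning that does not
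refer to games. For $2\le d<f$, let $V(d,f)$ be the maximal number of
vertices of a polygon that is a linear image of a $d$-dimensional
polytope with at most $f$ facets.

Part (a) of the next theorem is a geometric form of the observation of
\citet{T2009} and \citet{AGMSvS} that the equilibria of a rank-1 game
lie on the path of a parameterized LP. Part (b) is its converse. The
proof uses the standard description of the faces that survive a
projection by positive combinations of facet normals, as for example in
\citet{Sanyal}.

\begin{theorem}
\label{t-shadow}
\leavevmode
\begin{itemize}
\item[\rm(a)] $R(m,n)+1\le V(m,m+n)$ for $m\ge2$.
\item[\rm(b)] $V(d,f)\le\frac f2\,\bigl(R(d-1,f-d+1)+1\bigr)$ for
$2\le d<f$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We can assume $R(m,n)\ge2$. Take a game that attains $R(m,n)$, with
$A+B=ab\T$. By moving a constant from $A$ to $B$ we can assume $B>0$,
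so that $X=\{x\ge\0\mid B\T x\le\1\}$ is an $m$-dimensional polytope
with at most $m+n$ facets. Its points represent the nonnegative vectors
$p$ in (\ref{PQ}) with $v=1$. For a complementary set $S$, the function
$p\T q^S$ is nonnegative on~$X$. It is zero at exactly one point, which
represents a multiple of~$p^S$. By (\ref{form}), it is an affine
function of $(\1\T x,a\T x)$. The $R(m,n)+1$ complementary sets
therefore give distinct vertices of the image of $X$ under
$x\mapsto(\1\T x,a\T x)$.

(b) Let $X=\{z\in\reals^d\mid Cz\le c\}$ be a $d$-dimensional polytope
given by $f$ inequalities, and let $\Pi$ be a $2\times d$ matrix so
that $\Pi X$ has $K=V(d,f)$ vertices. A polygon that is sufficiently
close to $\Pi X$ has at least $K$ vertices. After small generic changes
of $c$ and $\Pi$, we can therefore assume that exactly $d$ inequalities
are tight at each vertex of $X$, and that $\Pi$ is injective on each
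two-dimensional face of~$X$. Then the points of $X$ that are mapped to
a given side of the polygon form an edge of~$X$. This gives at least
$K$ edges.

For each of these edges, exactly two inequalities are tight at one
endpoint and not at the other. Hence, some inequality $r$ has this
property for at least $2K/f$ of the edges, which we call
\emph{selected}. Choose $\eta>0$ so small that every selected edge has
an interior point where the slack of inequality $r$ is~$\eta$. Let
\[
\begin{array}{rcl}
P&=&\{\,ch-Cz\mid h\in\reals,\ z\in\reals^d,\ (ch-Cz)_r=\eta h\,\},\\
Q&=&\{\,q\in\reals^f\mid C\T q=\Pi\T\mu\hbox{ for some }
\mu\in\reals^2\,\}.
\end{array}
\]
The map $(h,z)\mapsto ch-Cz$ is injective, because $X$ is bounded and
no point makes all inequalities tight. So $P$ has dimension~$d$. The
matrix $C$ has rank $d$, so $Q$ has dimension $f-d+2$. The form
$p\T q=h\,c\T q-(\Pi z)\T\mu$ has rank at most three. Hence, $(P,Q)$ is
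a $(d-1)\times(f-d+1)$ system.

Consider a selected edge, and let $S$ be the set of the $f-d+1$
inequalities that are not tight in its interior. The other $d-1$ rows
of $C$ are linearly independent. The vectors in $P$ that vanish outside
$S$ are therefore the multiples of the slack vector of the point on the
edge where inequality $r$ has slack~$\eta$. This vector is positive
on~$S$. The vectors $q\in Q$ that vanish on $S$ correspond one-to-one,
via $C\T q$, to the linear functions of $\Pi z$ that are constant on
the edge. These form a line, spanned by the outer normal of the
corresponding side of the polygon. That linear function is maximized on
$X$ exactly at the edge, so it is a combination of the $d-1$ tight rows
of $C$ with positive coefficients. Thus $S$ is complementary. The
system has at least $2K/f$ complementary sets, and
Lemma~\ref{l-system} gives the claim.
\end{proof}

A \emph{breakpoint} of the problem to maximize
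$(c^0+\lambda c^1)\T z$ over a polytope is a value of $\lambda$ where
the optimal value, as a function of $\lambda$, changes its slope.

\begin{Corollary}
\label{c-shadow}
With the constant $\gamma>2.0004$ of Theorem~\ref{t-main}:
\begin{itemize}
\item[\rm(a)] $V(n,2n)=\gamma^{n+o(n)}$, and $V(d,f)\le f\gamma^{f/2}$
for all $2\le d<f$.
\item[\rm(b)] The maximal number of breakpoints of a parameterized LP
over an $n$-dimensional polytope with at most $2n$ facets is
$\gamma^{n+o(n)}$.
\item[\rm(c)] The smallest number of facets of a polytope that projects
to a polygon with at least $K$ vertices is
$(2/\log_2\gamma+o(1))\log_2K$, where $2/\log_2\gamma<1.9995$.
\end{itemize}
\end{Corollary}

\begin{proof}
Part (a) combines Theorems~\ref{t-main} and~\ref{t-shadow}, and (c)
follows from~(a). For (b), project the polytope by
$z\mapsto((c^0)\T z,(c^1)\T z)$. The linear pieces of the optimal value
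correspond to distinct vertices of the image, which gives the upper
bound. Conversely, every vertex of a polygon is the unique maximizer of
a linear function with coefficients $(1,\lambda)$ or $(-1,\lambda)$ for
an open interval of values~$\lambda$. So with either $c^0$ or $-c^0$,
at least half of the vertices give a linear piece.
\end{proof}

\section{Conclusions}
\label{s-conclusions}

The bound of Quint and Shubik holds trivially at rank zero, and we have
shown that it fails by an exponential factor already at rank one. The
same construction shows that deformed cubes are not the worst case for
parameterized linear programming. Several questions remain.

The first is the value of $\gamma$. Our lower bound is barely above~2,
because each copy of the $7\times7$ game reuses only one of its $128$
complementary sets. The upper bound makes no use of the rank. We do not
know whether $\gamma<1+\sqrt2$, which would show that rank-1 games have
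exponentially fewer equilibria than general games can have. By
Theorem~\ref{t-shadow}, this is purely a question about planar
projections of polytopes. In the other direction, any exponential
improvement of the upper bound for general games would carry over to
shadows.

Second, our games are large. For general games the bound $2^n-1$ fails
already for $n=6$ \citep{vS1999}. It would be interesting to know the
smallest $n$ with $R(n,n)>2^n-1$.

Third, the payoffs of our games range over many orders of magnitude,
and the polygons in Corollary~\ref{c-shadow}(c) are whatever the
construction produces. The result says nothing about any prescribed
polygon. In particular, it does not decide whether the regular $K$-gon
is a projection of a polytope with $(2-\eta)\log_2K$ facets for some
fixed $\eta>0$ and all large~$K$.

\end{document}
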